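# Minimax estimation of the variational distance when the likelihood ratio lies in an RKHS

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Wainwright and Jordan estimate $f$-divergences under the assumption that the likelihood ratio belongs to a reproducing kernel Hilbert space (RKHS). We determine the best rate in this model for the variational distance, one kernel at a time. Let the kernel be bounded, and let its RKHS contain the constants and a nonconstant function. Over all pairs of distributions whose ratio lies in a large enough fixed ball, the minimax error has the order of the solution $h_n$ of
$$nh^2=N(h^2)/\log(e+N(h^2)),$$
where $N$ is the largest effective dimension of the kernel. No eigenvalue decay or locality is assumed. The lower bound uses restricted invertibility. The upper bound is attained by a debiased variational estimator that applies to every Lipschitz generator. In infinite dimensions, $h_n$ is of larger order than $n^{-1/2}$, but of smaller order than the minimax error for the ratio itself. An example shows that entropy conditions alone allow no such gain.

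## 1 Introduction

Nguyen, Wainwright and Jordan [15] showed that a divergence between $\mathbb P$ and $\mathbb Q$ can be estimated without modelling either distribution. It is enough that the ratio $g_0=d\mathbb P/d\mathbb Q$ lies in a small function class, which in their algorithm is an RKHS. Suppose that the class has bracketing entropy of order $\delta^{-\gamma}$ with $\gamma<2$. Under boundedness conditions, they obtain the rate $n^{-1/(2+\gamma)}$ for both the ratio and the Kullback-Leibler (KL) divergence. Their journal paper [16] improves the KL rate to the optimal $n^{-1/2}$.

This leaves the divergences whose generators are not smooth. The main one is the variational distance $V=\int|g_0-1|\,d\mathbb Q$, which is equivalent to the Bayes error. Substituting an estimate of $g_0$ gives the rate $n^{-1/(2+\gamma)}$ for $V$. We ask how far this can be improved.

We give the exact order of the minimax error for every bounded kernel whose RKHS contains the constants and a nonconstant function. The ratio ranges over a large enough ball, and $\mathbb Q$ is arbitrary. Some instances follow.

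| RKHS | Minimax error for $V$ |
|---|---|
| Finite-dimensional | $n^{-1/2}$ |
| Gaussian plus constants, on $[0,1]^d$ | $n^{-1/2}(\log n)^{d/2}(\log\log n)^{-(d+1)/2}$ |
| Sobolev of integer order $s>d/2$, on $[0,1]^d$ | $(n\log n)^{-s/(2s+d)}$ |
| Gaussian plus constants, on $\mathbb R^d$ | $(n\log n)^{-1/4}$ |

Among these kernels, the parametric rate is possible only in finite dimensions. In infinite dimensions, estimating $V$ is always strictly easier than estimating the ratio or finding a near-optimal test function. The conditions of [15] alone do not give this: we construct a class that satisfies them and for which $n^{-1/(2+\gamma)}$ cannot be improved.

**Related work.** Logarithmic gains for nonsmooth functionals go back to Lepski, Nemirovski and Spokoiny [13] and Cai and Low [4]. For the $L_1$ distance on a finite alphabet they are due to Valiant and Valiant [21] and Jiao, Han and Weissman [10]. The closest result is that of Han, Jiao and Mukherjee [8], who find the rate $(n\log n)^{-s/(2s+1)}$ for the $L_1$ norm of a Besov function in white noise. These arguments use independent coordinates or local averages, which a general kernel does not provide. Kong and Valiant [12] estimate the best linear classification error with few samples when the covariates are Gaussian.

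Under assumptions on the ratio alone, Holzmann and Meister [9] obtain parametric rates for smooth generators, and Bach [1] treats operator convex generators with kernels. Ribero, Schrab and Gretton [17] include the variational distance. They evaluate a fitted test function on held-out data and prove a rate of at best $n^{-1/6}$, under source and density conditions. We know of no earlier characterization of the rate for $V$ that holds kernel by kernel.

Our lower bound combines the two-prior method of [13, 4] with restricted invertibility [3, 18]. Our estimator draws on debiasing by Taylor expansion and sample splitting [11, 6], on frequency truncation [22], and on McLeish's product approximation of the exponential [14].

Sec. 2 sets up the model, and Sec. 3 states the results. Sec. 4 describes the estimator. Sec. 5 contains the proofs, and Sec. 6 gives examples and counterexamples.

## 2 Background

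Let $K$ be a nonzero measurable kernel on $\mathcal X$ with $K(x,x)\le1$, separable RKHS $\mathcal H$ and feature map $\Phi$. Then $\|g\|_\infty\le\|g\|_{\mathcal H}$. We observe independent samples $X_1,\dots,X_n\sim\mathbb Q$ and $Y_1,\dots,Y_n\sim\mathbb P$. We write $\|\cdot\|_{\mathbb Q}$ for the norm of $L_2(\mathbb Q)$.

**Divergences.** Put $D_f=\int f(g_0)\,d\mathbb Q$. For convex differentiable $f$, the supremum in the variational representation of [15] is attained at $b=f'(g_0)$, where it reads
$$D_f=\int b\,d\mathbb P-\int\big(b\,g_0-f(g_0)\big)\,d\mathbb Q. \tag{1}$$
For $f(t)=|t-1|$ the representation is $V=\sup_{|b|\le1}\int b\,d(\mathbb P-\mathbb Q)$.

We work with Lipschitz $f:\mathbb R\to\mathbb R$. This covers every convex generator when $g_0$ is bounded above and below, as in [15], since $f$ may be changed outside the range of $g_0$. The second modulus of smoothness is
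$$\omega(f,u)=\sup_{t,\ |s|\le u}|f(t+s)-2f(t)+f(t-s)|.$$
It satisfies $\omega(f,ru)\le(1+r)^2\omega(f,u)$.

**Models.** Let $\mathcal P_M$ consist of all pairs $(\mathbb P,\mathbb Q)$ whose ratio has a version $g_0\in\mathcal H$ with $\|g_0\|_{\mathcal H}\le M$. Let $\mathcal P_M^\circ$ be the submodel in which also $1/2\le g_0\le3/2$ everywhere. The minimax error is
$$R_n(f)=\inf\Big\{r:\ \text{some estimator has }\sup_{\mathcal P_M}\Pr(|\hat D-D_f|>r)\le\tfrac14\Big\}.$$
We define $R_n^\circ(f)\le R_n(f)$ in the same way over $\mathcal P_M^\circ$.

**Effective dimension.** Let $\Sigma=\int\Phi\otimes\Phi\,d\mathbb Q$ and $\Sigma_\lambda=\Sigma+\lambda I$. The effective dimension [5] and its largest value are
$$N_{\mathbb Q}(\lambda)=\operatorname{tr}(\Sigma\Sigma_\lambda^{-1}),\qquad N(\lambda)=\sup_{\mathbb Q}N_{\mathbb Q}(\lambda)\le1/\lambda .$$
The function $N$ is nonincreasing and $\lambda N(\lambda)$ is nondecreasing, so $N$ is continuous. Since $x/\log(e+x)$ is increasing, there are unique positive solutions of
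$$n\delta_n^2=N(\delta_n^2),\qquad nh_n^2=\frac{N(h_n^2)}{L_n},\quad\text{where } L_n=\log(e+N(h_n^2)). \tag{2}$$

**Lemma 1.**

(i) $L_n^{-1/2}\delta_n\le h_n\le L_n^{-1/4}\delta_n$ and $\delta_n\le n^{-1/4}$.

(ii) $h_n\le h_r\le\sqrt{n/r}\,h_n$ for $r\le n$.

(iii) If $\dim\mathcal H=\infty$, then $L_n\to\infty$ and $nh_n^2\to\infty$. Otherwise both are bounded.

(iv) If the unit ball of $\mathcal H$ has $L_2(\mathbb Q)$ entropy $O(\delta^{-\gamma})$ with $0<\gamma<2$, then $N_{\mathbb Q}(\lambda)=O(\lambda^{-\gamma/2})$.

*Proof.* By (2), $h_n\le\delta_n$. The two monotonicity properties then give $nh_n^2L_n\ge n\delta_n^2$ and $nh_n^4L_n\le n\delta_n^4\le1$. This is (i). Part (ii) holds because $h_n$ is nonincreasing in $n$, and hence $nh_n^2$ is nondecreasing.

For (iii), $N(\lambda)\le\dim\mathcal H$. Conversely, the uniform law on $r$ points with a nonsingular Gram matrix shows that $N(0+)\ge r$.

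For (iv), let $\mu_j$ be the eigenvalues of $\Sigma$. The image of the unit ball in $L_2(\mathbb Q)$ contains a $j$-dimensional ball of radius $\sqrt{\mu_j}$. Covering it at radius $\sqrt{\mu_j}/2$ takes at least $2^j$ balls, so $\mu_j=O(j^{-2/\gamma})$. Now sum $\min(1,\mu_j/\lambda)$. ∎

## 3 Minimax rates for the divergence and the density ratio

The lower bounds use one assumption, which says that the model contains $\mathbb P=\mathbb Q$ with some room to spare:
$$1\in\mathcal H\quad\text{and}\quad M\ge\|1\|_{\mathcal H}+1. \tag{A}$$

Fix a nonzero function $\psi$ whose Fourier transform $\hat\psi$ is smooth, even, nonnegative and supported in $1\le|s|\le2$. Put $\psi_u(t)=u^{-1}\psi(t/u)$. The number $(\psi_u*f)(1)$ measures the roughness of $f$ near $1$ at scale $u$.

**Theorem 2.** Let $M\ge1$ and $n\ge4$. In (a) and (b), let $f$ be 1-Lipschitz with $f(1)=0$.

(a) For every $K$, with $C$ depending only on $M$,
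$$R_n(f)\le C\big(\omega(f,h_n)+n^{-1/2}\big).$$

(b) Under (A), with positive constants $c_0,c,C$ depending only on $\psi$,
$$R_n^\circ(f)\ge c\,|(\psi_u*f)(1)|-Cn^{-1/2}\qquad\text{for all }0<u\le c_0h_n .$$

(c) Assume (A) and $\dim\mathcal H\ge2$. For $f(t)=|t-1|$ and all $n\ge n_0(K)$,
$$c\,h_n\le R_n^\circ(f)\le R_n(f)\le C\,h_n,$$
with positive constants depending only on $M$. For $f(t)=|t-1|^p$ with $1<p<2$, both errors are of order $h_n^p+n^{-1/2}$ as $n\to\infty$, with constants depending on $K$, $M$ and $p$.

The proof of (a) is unchanged if $\mathbb Q$ is restricted to a given set and the supremum defining $N$ is taken over that set. By Lemma 1(iv), the entropy condition of [15] for an RKHS therefore gives the rate $(n\log n)^{-1/(2+\gamma)}$ for every Lipschitz generator. If $f''$ is bounded, then (a) gives $n^{-1/2}$, because $h_n^2\le n^{-1/2}$.

The next result shows that the same accuracy cannot be reached for the ratio, or by a single test function.

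**Proposition 3.** Assume (A) and $N(\delta_n^2)\ge16$. Every data-dependent $\hat b:\mathcal X\to[-1,1]$ and every estimator $\hat g$ satisfy
$$\sup_{\mathcal P_M^\circ}\mathbb E\Big[V-\int\hat b\,d(\mathbb P-\mathbb Q)\Big]\ge\frac{\delta_n}{32},\qquad \sup_{\mathcal P_M^\circ}\mathbb E\int|\hat g-g_0|\,d\mathbb Q\ge\frac{\delta_n}{64}.$$

Thus evaluating a fitted test function on held-out data leaves a bias of order at least $\delta_n$. By Lemma 1, $h_n/\delta_n\to0$ whenever $\dim\mathcal H=\infty$.

These lower bounds are worst-case over $\mathbb Q$, and a particular $\mathbb Q$ may be easier. For generators other than those in (c), we do not claim that (a) and (b) match.

## 4 Algorithm: A debiased variational estimator

We replace the functions in (1) by random functions whose *expectations* are nearly correct. The functions themselves may be large.

Split each sample into four equal blocks. By Lemma 1(ii) this changes only constants, so here and in Sec. 5.2 we let $n$ denote the block size. For a large absolute constant $\nu_0$, set
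$$\nu=\max\{N(h_n^2),\nu_0\},\qquad L=\log(e+\nu),\qquad \lambda=h^2=\frac{\nu}{nL}.$$

**Block 1: pilot.** Compute $\hat\Sigma=\int\Phi\otimes\Phi\,d\mathbb Q_n$ and $\hat\mu=\int\Phi\,d\mathbb P_n$. Put
$$\tilde g=(\hat\Sigma+L\lambda I)^{-1}\hat\mu,\qquad A=(\hat\Sigma+\lambda I)^{-1},\qquad W(x,y)=\langle\Phi(x),A\Phi(y)\rangle .$$
Each fresh pair $(X,Y)$ defines a noisy correction to $\tilde g$:
$$\xi(x)=W(x,Y)-\tilde g(X)W(x,X).$$

**Block 2: debiasing.** Fix an even real Schwartz function $\kappa$ with $\int\kappa=1$ and Fourier transform supported in $[-1,1]$. Let $C_1=C_1(M)$ be the constant of Lemma 6 below. Smooth $f$ at a scale that depends on $x$:
$$h_x^2=h^2+\frac{2C_1W(x,x)}{nL},\qquad F_x=f*\kappa_{h_x},$$
where $\kappa_u(t)=u^{-1}\kappa(t/u)$. Let $\xi_1,\dots,\xi_n$ be the corrections from this block. With $x$ fixed and $\partial=d/dt$, define
$$\mathcal T=\prod_{i=1}^n\Big(1+\frac{\xi_i(x)}n\,\partial\Big),\qquad a(x)=(\mathcal TF_x)(\tilde g(x)),\qquad b(x)=(\mathcal TF_x')(\tilde g(x)). \tag{3}$$
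On average, $\mathcal T$ nearly translates a function by $\mathbb E\xi(x)$. It multiplies the frequency $s$ by $\prod_j(1+\mathrm is\,\xi_j(x)/n)$.

**Blocks 3 and 4: evaluation.** Let $\check g$ be $\tilde g$ plus the average of the corrections from block 3. Using the empirical measures of block 4, return
$$\hat D=\int b\,d\mathbb P_n-\int(b\,\check g-a)\,d\mathbb Q_n. \tag{4}$$

## 5 Proof of Theorem 2

### 5.1 The lower bound

The first step is to find a large coordinate problem inside an arbitrary RKHS. We use the following form of restricted invertibility, which is [18, Theorem 2] with $\epsilon=1/2$:

*A nonzero matrix $U$ with $r$ columns has at least $\lfloor\|U\|_F^2/(4\|U\|^2)\rfloor$ columns whose Gram matrix is at least $\|U\|_F^2/(4r)$ times the identity.*

**Lemma 4.** Suppose $N=N(\lambda)\ge16$, and let $k=\lfloor N/16\rfloor$. There are distinct points $z_1,z_1',\dots,z_k,z_k'$ such that, for every $\theta\in\mathbb R^k$, some $w_\theta\in\mathcal H$ satisfies
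$$w_\theta(z_i)=\theta_i=-w_\theta(z_i'),\qquad\|w_\theta\|_{\mathcal H}^2\le\frac{|\theta|^2}{k\lambda}.$$

*Proof.* Choose $\mathbb Q$ with $N_{\mathbb Q}(\lambda)>N/2$. The eigenvalues of empirical covariance operators converge almost surely to those of $\Sigma$. By Fatou's lemma, we may therefore take $\mathbb Q$ to be the empirical measure of some points $x_1,\dots,x_r$.

Let $U$ have columns $\Sigma_\lambda^{-1/2}\Phi(x_j)$. Then $UU^*=r\Sigma\Sigma_\lambda^{-1}$, so $\|U\|^2\le r$ and $\|U\|_F^2\ge rN/2$. Restricted invertibility gives $2k\le\lfloor N/8\rfloor$ columns whose Gram matrix is at least $(N/8)I\succeq2kI$.

Since $\Sigma_\lambda\succeq\lambda I$, the kernel matrix $\mathbf K$ of the corresponding points is at least $2k\lambda I$. In particular the points are distinct. The minimum-norm interpolant of $y=(\theta,-\theta)$ has squared norm $y^\top\mathbf K^{-1}y\le|\theta|^2/(k\lambda)$. ∎

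Let $\mathbb Q$ be uniform on these $2k$ points. Let $\mathbb P_\theta$ choose a pair $i$ uniformly, and then choose $z_i$ or $z_i'$ with probabilities $(1\pm\theta_i)/2$. We call this last choice the sign of the observation. Under (A),
$$|\theta|^2\le k\lambda/16\quad\Longrightarrow\quad\|w_\theta\|_{\mathcal H}\le\tfrac14\ \text{ and }\ (\mathbb P_\theta,\mathbb Q)\in\mathcal P_M^\circ . \tag{5}$$
For such $\theta$ the ratio is $1+w_\theta$, and $D_f$ equals
$$\Gamma(\theta)=\frac1{2k}\sum_{i=1}^k\big(f(1+\theta_i)+f(1-\theta_i)\big).$$

Now take $\lambda=h_n^2$ and $u\le c_0h_n$. Since $\int\psi=0$, the positive and negative parts of $\psi_u$ have a common mass $Z$, which does not depend on $u$. Normalize them to obtain probability measures $\pi_+$ and $\pi_-$. Draw the $\theta_i$ independently from $\pi_+$, or independently from $\pi_-$. If $|\theta_i|>1/2$, let the signs in pair $i$ be fair. This convention has no effect when (5) applies.

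**Lemma 5.** If $c_0\le1/17$, the two resulting laws of the data are within total variation distance $C/k$.

*Proof.* The $X_j$ and the pairs chosen by the $Y_j$ have the same law under both priors. Condition on them, and let $n_i$ be the number of the $Y_j$ in pair $i$. The sign sequences of different pairs are then independent. For $|\theta_i|\le1/2$, a sequence $\varepsilon\in\{\pm1\}^{n_i}$ has probability $\ell_\varepsilon(\theta_i)$, where
$$\ell_\varepsilon(\zeta)=\prod_j\frac{1+\varepsilon_j\zeta}2 .$$
The $\ell_1$ distance between the two laws in pair $i$ is at most
$$\frac1Z\sum_\varepsilon\Big|\int_{-1/2}^{1/2}\ell_\varepsilon(t)\psi_u(t)\,dt\Big|+\frac1Z\int_{|t|>1/2}|\psi_u(t)|\,dt. \tag{6}$$

On the real line $\psi=2\operatorname{Re}\chi$, where $\chi(\zeta)=(2\pi)^{-1}\int_1^2\hat\psi(s)e^{\mathrm is\zeta}ds$ is entire. Integration by parts gives
$$|\chi(\zeta)|\le Ce^{-\operatorname{Im}\zeta}(1+|\zeta|)^{-7}\qquad(\operatorname{Im}\zeta\ge0).$$
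In particular, the second term of (6) is at most $Cu^6$.

If $|\operatorname{Re}\zeta|\le1/2$ and $0\le\operatorname{Im}\zeta\le y$, then $|1\pm\zeta|\le1\pm\operatorname{Re}\zeta+y^2$. Hence
$$\sum_\varepsilon|\ell_\varepsilon(\zeta)|=\Big(\frac{|1+\zeta|+|1-\zeta|}2\Big)^{n_i}\le(1+y^2)^{n_i}.$$
Move the integral of $\ell_\varepsilon(\zeta)\,u^{-1}\chi(\zeta/u)$ from $[-1/2,1/2]$ to the other three sides of the rectangle of height $y$. The integral of $|u^{-1}\chi(\zeta/u)|$ is at most $Ce^{-y/u}$ along the top and at most $Cu^7$ along each vertical side. So (6) is at most $C(1+y^2)^{n_i}(e^{-y/u}+u^6)$.

Choose $y=3u\log k$. Since $u^2\le h_n^2\le1/N\le1/k$, we have $e^{-y/u}+u^6\le2k^{-3}$. Moreover $\mathbb E(1+y^2)^{n_i}\le e^{ny^2/k}$. By (2) and $N\le32k$,
$$\frac{ny^2}k\le9c_0^2\,\frac Nk\,\frac{\log^2k}{\log(e+N)}\le288c_0^2\log k\le\log k.$$
The expected distance in each pair is therefore at most $Ck^{-2}$. Sum over the $k$ pairs. ∎

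*Proof of Theorem 2(b).* If $N(h_n^2)$ is below any fixed constant, then $|(\psi_u*f)(1)|\le Cu\le Cn^{-1/2}$, and there is nothing to prove. We may thus assume that Lemma 4 applies and that the distance in Lemma 5 is at most $0.4$.

Both priors have $\mathbb E\theta_i^2\le Cu^2$. For small $c_0$, Markov's inequality shows that the condition in (5) holds with probability at least $0.99$. The two prior means $\Gamma_\pm$ of $\Gamma(\theta)$ satisfy
$$\Gamma_+-\Gamma_-=Z^{-1}(\psi_u*f)(1).$$
Both prior variances are at most $Cu^2/k\le C/n$.

Suppose an estimator has error at most $r$ with probability at least $3/4$ throughout $\mathcal P_M^\circ$. By Chebyshev's inequality, the event $|\hat D-\Gamma_\pm|\le r+Cn^{-1/2}$ has probability at least $0.73$ under the corresponding mixture. Since $0.73+0.73-0.4>1$, the two events intersect. Hence $|\Gamma_+-\Gamma_-|\le2r+2Cn^{-1/2}$, which proves (b). ∎

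### 5.2 The upper bound

In this subsection, constants depend only on $M$. We have $h\ge h_n$, so $N_{\mathbb Q}(\lambda)\le\nu$. Either $h=h_n$, or $\nu=\nu_0$ and $h\le Cn^{-1/2}$. In both cases $\nu h^2\le C$. For large $\nu_0$ it follows that
$$nh^2\ge1,\qquad e^{L/2}\le Cnh^2,\qquad h^2\big(L^2+e^{L/2}\big)\le C. \tag{7}$$

From now on, $\mathbb E$ is conditional on block 1 unless stated otherwise. Put
$$m=\mathbb E\xi=A\Sigma(g_0-\tilde g),\qquad \bar g=\tilde g+m,\qquad\beta=g_0-\bar g.$$

**Lemma 6.** With probability at least $0.9$ over block 1, the following hold for all $x\in\mathcal X$ and $w\in L_2(\mathbb Q)$:
$$\|\tilde g\|_\infty+\|m\|_\infty\le C,\qquad\|\beta\|_{\mathbb Q}\le Ch,\qquad m(x)^2\le CLh^2\,W(x,x), \tag{8}$$
$$\mathbb E\xi(x)^2\le C_1W(x,x),\qquad W(x,x)\le n,\qquad\int W(x,x)\,d\mathbb Q\le2\nu, \tag{9}$$
$$\mathbb E\Big(\int w\,\xi\,d\mathbb Q\Big)^2\le C\|w\|_{\mathbb Q}^2. \tag{10}$$

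*Proof.* We use the intrinsic Bernstein inequality [20, Theorem 7.7.1]. Let $S$ be a sum of independent centered symmetric matrices of norm at most $\varrho$. Suppose $\mathbb ES^2\preceq B$, and put $v=\|B\|$. Then
$$\Pr(\|S\|>t)\le8\,\frac{\operatorname{tr}B}{v}\exp\Big(\frac{-t^2/2}{v+\varrho t/3}\Big)\qquad\text{for } t\ge\sqrt v+\varrho/3.$$
It extends to the operators below through finite-dimensional compressions.

Let $\Delta=\Sigma_\lambda^{-1/2}(\hat\Sigma-\Sigma)\Sigma_\lambda^{-1/2}$. For $S=n\Delta$ we may take $\varrho=1/\lambda$ and $B=(n/\lambda)(\Sigma\Sigma_\lambda^{-1}+\Pi)$, where $\Pi$ is a rank-one projection. Then $n/\lambda\le v\le2n/\lambda$ and $\operatorname{tr}B/v\le\nu+1$. For large $\nu_0$, the value $t=n/(2\sqrt L)$ is admissible, and
$$\Pr\Big(\|\Delta\|>\frac1{2\sqrt L}\Big)\le8(\nu+1)e^{-\nu/(18L^2)}\le0.05.$$

Next, $\hat\mu-\hat\Sigma g_0$ has mean zero over block 1. The mean of $\|\Sigma_\lambda^{-1/2}(\hat\mu-\hat\Sigma g_0)\|_{\mathcal H}^2$ is at most $(M+M^2)\nu/n$. So this squared norm is at most $C\nu/n$ with probability at least $0.95$. We work on the intersection of the two events. There,
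$$\tfrac12\Sigma_\rho\preceq\hat\Sigma+\rho I\preceq\tfrac32\Sigma_\rho\qquad\text{for all }\rho\ge\lambda. \tag{11}$$

Let $\eta=\tilde g-g_0$ and $\rho=L\lambda=\nu/n$. Since $\eta=(\hat\Sigma+\rho I)^{-1}(\hat\mu-\hat\Sigma g_0-\rho g_0)$, (11) gives $\|\Sigma_\rho^{1/2}\eta\|_{\mathcal H}\le C\sqrt\rho$. Therefore
$$\|\eta\|_{\mathcal H}\le C,\qquad\|\Sigma_\lambda^{1/2}\eta\|_{\mathcal H}\le C\sqrt L\,h.$$
The identity $\beta=-A(\hat\Sigma-\Sigma+\lambda I)\eta$ now yields
$$\|\Sigma_\lambda^{1/2}\beta\|_{\mathcal H}\le2\|\Delta\|\,\|\Sigma_\lambda^{1/2}\eta\|_{\mathcal H}+2\sqrt\lambda\,\|\eta\|_{\mathcal H}\le Ch.$$
Thus $\|\beta\|_{\mathbb Q}\le Ch$ and $\|\beta\|_{\mathcal H}\le C$. Since $m=-\beta-\eta$, we get $\|m\|_{\mathcal H}\le C$ and
$$m(x)^2\le W(x,x)\,\langle m,A^{-1}m\rangle\le CLh^2W(x,x).$$
This proves (8).

For any $q\in\mathcal H$,
$$\mathbb E\big(q(Y)-\tilde g(X)q(X)\big)^2\le C\|q\|_{\mathbb Q}^2.$$
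Take $q=A\Phi(x)$. By (11), $\|q\|_{\mathbb Q}^2\le2W(x,x)$, which gives the first bound in (9). The other two follow from $\|A\|\le1/\lambda\le n$ and $\operatorname{tr}(A\Sigma)\le2N_{\mathbb Q}(\lambda)$.

Finally take $q=AJ^*w$, where $J:\mathcal H\to L_2(\mathbb Q)$ is the inclusion. Since $\|JAJ^*\|=\|A^{1/2}\Sigma A^{1/2}\|\le2$, we obtain (10). ∎

We stay on the event of Lemma 6. The definition of $h_x$, together with (7)–(9), gives
$$h\le h_x\le C,\qquad\int h_x^2\,d\mathbb Q\le Ch^2,\qquad\frac{\mathbb E\xi(x)^2}{nh_x^2}\le\frac L2,\qquad\frac{m(x)^2}{nh_x^2}\le C. \tag{12}$$

The next lemma uses the Duffin–Schaeffer inequality [7]. If $G$ is entire of exponential type at most $1/u$, and is real and bounded on $\mathbb R$, then $G^2+u^2G'^2\le\|G\|_\infty^2$ on $\mathbb R$. Consequently, for real $\tau$,
$$\|G'\|_\infty\le\|G\|_\infty/u,\qquad\|(1+\tau\partial)G\|_\infty\le(1+\tau^2/u^2)^{1/2}\|G\|_\infty. \tag{13}$$

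**Lemma 7.** Fix $x$. Let $G$ be entire of exponential type at most $1/h_x$ and real on $\mathbb R$, with $G'$ bounded on $\mathbb R$. Let $\mathcal T_j$ be a product of $j\le n$ of the factors in (3). For every real $t$,
$$|\mathbb E\mathcal T_jG(t)|\le C\|G\|_\infty,\qquad\operatorname{Var}\mathcal T_jG(t)\le Ce^{L/2}h_x^2\|G'\|_\infty^2,$$
$$|\mathbb E\mathcal TG(t)-G(t+m(x))|\le C\|G''\|_\infty/n .$$

*Proof.* Put $\tau=m(x)/n$. By independence, $\mathbb E\mathcal T_j=(1+\tau\partial)^j$. By (12) and (13), each power of $1+\tau\partial$ up to the $n$th increases the supremum norm by at most a constant factor. This proves the first bound.

Write each factor as $(1+\tau\partial)+n^{-1}(\xi_i(x)-m(x))\partial$ and expand. Products of centered variables over distinct index sets are orthogonal. With $\varsigma^2=\operatorname{Var}\xi(x)$, this gives
$$\operatorname{Var}\mathcal T_jG(t)=\sum_{r=1}^j\binom jr\frac{\varsigma^{2r}}{n^{2r}}\big[(1+\tau\partial)^{j-r}G^{(r)}(t)\big]^2\le Ch_x^2\|G'\|_\infty^2\sum_{r\ge1}\frac1{r!}\Big(\frac{\varsigma^2}{nh_x^2}\Big)^r.$$
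By (12), the last sum is at most $e^{L/2}$.

For the third bound, let $S_\tau$ be translation by $\tau$. Then
$$(1+\tau\partial)^n-S_\tau^n=\sum_{r=0}^{n-1}S_\tau^r\,(1+\tau\partial-S_\tau)\,(1+\tau\partial)^{n-1-r}.$$
By Taylor's theorem, each summand applied to $G$ is bounded by $C\tau^2\|G''\|_\infty$. Since $|m(x)|\le C$, the sum is at most $C\|G''\|_\infty/n$. ∎

*Proof of Theorem 2(a).* Write $\omega=\omega(f,h)\le2h$. The function $F_x$ has exponential type at most $1/h_x$. Both $\kappa$ and $\kappa''$ are even, with integrals $1$ and $0$. Hence $F_x-f$ and $h_x^2F_x''$ are integrals of second differences of $f$, and both are bounded by $C\omega(f,h_x)$. Since $\omega(f,h_x)\le\min\{2h_x,\,4\omega h_x^2/h^2\}$, we obtain
$$\|F_x-f\|_\infty\le C\min\Big\{1,\frac{\omega h_x^2}{h^2}\Big\},\qquad\|F_x'\|_\infty\le C,\qquad\|F_x''\|_\infty\le\frac{C\omega}{h^2}. \tag{14}$$
By (13), also $\|F_x'''\|_\infty\le C\omega/(h^2h_x)$.

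Apply Lemma 7 at $t=\tilde g(x)$ to $F_x$, $F_x'$ and $F_x''$. Using (7), (8) and (12), we get, for every $j\le n$,
$$\mathbb E\|a\|_{\mathbb Q}^2\le C+Ce^{L/2}h^2\le C,$$
$$\int\mathbb E(\mathcal T_jF_x')^2\,d\mathbb Q\le C+Ce^{L/2}\omega^2/h^2\le C(1+n\omega^2), \tag{15}$$
$$\int\beta^2\,\mathbb E(\mathcal T_jF_x'')^2\,d\mathbb Q\le Ce^{L/2}\omega^2/h^2\le Cn\omega^2 .$$
We now bound the variance contributed by each block, and then the bias.

*Block 4.* Given blocks 1–3, the estimator (4) has mean $D_3=\int(a+b(g_0-\check g))\,d\mathbb Q$. Its variance is at most $(C/n)\int(a^2+b^2+b^2\check g^2)\,d\mathbb Q$. By (8) and (9), $\mathbb E\check g(x)^2\le C$, and $\check g$ is independent of $b$ given block 1. By (15), the expected variance is at most $C(n^{-1}+\omega^2)$.

*Block 3.* Given blocks 1–2, $D_3$ has mean $D_2=\int(a+\beta b)\,d\mathbb Q$. By (10), its variance is at most $C\|b\|_{\mathbb Q}^2/n$. This again has expectation at most $C(n^{-1}+\omega^2)$.

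*Block 2.* Let $\mathcal T^{(i)}$ be $\mathcal T$ with its $i$th factor removed. The dependence of $D_2$ on $\xi_i$ is only through the additive term $n^{-1}\int w_i\,\xi_i\,d\mathbb Q$, where
$$w_i(x)=\mathcal T^{(i)}\big(F_x'+\beta(x)F_x''\big)(\tilde g(x))$$
does not depend on $\xi_i$. The Efron–Stein inequality, (10) and (15) give
$$\operatorname{Var}D_2\le\frac C{n^2}\sum_{i=1}^n\mathbb E\|w_i\|_{\mathbb Q}^2\le C(n^{-1}+\omega^2).$$

*Bias.* Lemma 7 and $nh^2\ge1$ give
$$|\mathbb Ea(x)-F_x(\bar g(x))|\le C\omega,\qquad|\mathbb Eb(x)-F_x'(\bar g(x))|\le C\omega/h.$$
Since $g_0=\bar g+\beta$, Taylor's theorem and (14) give
$$|F_x(\bar g)+\beta F_x'(\bar g)-f(g_0)|\le C\omega\,(\beta^2+h_x^2)/h^2 .$$
Integrate these bounds using (8) and (12). The result is $|\mathbb ED_2-D_f|\le C\omega$.

Altogether $\mathbb E(\hat D-D_f)^2\le C(\omega^2+n^{-1})$ on the event of Lemma 6. Markov's inequality bounds the error by $C(\omega+n^{-1/2})$ with overall probability at least $0.8$. Finally, either $\omega=\omega(f,h_n)$ or $\omega\le Cn^{-1/2}$. ∎

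### 5.3 Exact rates, and proof of Proposition 3

*Proof of Theorem 2(c).* We first need a parametric bound. Since $\mathcal H$ contains $1$ and a nonconstant function, there are $w\in\mathcal H$ and points $z,z'$ with $w(z)=1=-w(z')$. Let $\mathbb Q$ be uniform on $\{z,z'\}$. Let $g_0=1+\theta w$ with $0\le\theta\le\theta_0=1/(4\|w\|_{\mathcal H})$. These pairs lie in $\mathcal P_M^\circ$, and $\int|g_0-1|^p\,d\mathbb Q=\theta^p$.

By Pinsker's inequality, two values of $\theta$ at distance $1/(2\sqrt n)$ give data laws at total variation distance below $1/2$. For $p=1$, start from $\theta=0$ to get $R_n^\circ\ge1/(4\sqrt n)$ for $n\ge n_0(K)$. For $p>1$, start from $\theta_0/2$ to get $R_n^\circ\ge c(K,p)n^{-1/2}$.

For $0<p<2$ there is $c_p>0$ with $|t|^p=c_p\int_0^\infty(1-\cos st)s^{-1-p}ds$. Hence
$$\int|t|^p\psi(t)\,dt=-c_p\int_1^2\hat\psi(s)s^{-1-p}\,ds\ne0. \tag{16}$$

Let $p=1$. By (16), part (b) with $u=c_0h_n$ gives $R_n^\circ\ge ch_n-Cn^{-1/2}$. Together with the parametric bound, this gives $R_n^\circ\ge ch_n$. Part (a) gives $R_n\le C(h_n+n^{-1/2})$. Under (A), $K(x,x)\ge M^{-2}$, so a point mass shows that $N(h_n^2)\ge1/(1+M^2)$. Hence $n^{-1/2}\le Ch_n$, which completes this case.

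For $1<p<2$, continue $|t-1|^p$ by its tangent lines outside $|t-1|\le M+1$. This does not change $D_f$ on $\mathcal P_M$. The new $f$ is Lipschitz and has $\omega(f,u)\le Cu^p$. Also
$$(\psi_u*f)(1)=u^p\int|t|^p\psi(t)\,dt+O(u^2).$$
Parts (a) and (b), (16) and the parametric bound finish the proof. ∎

*Proof of Proposition 3.* Apply Lemma 4 with $\lambda=\delta_n^2$. Let $\theta_i=\epsilon\,\varepsilon_i$, where $\epsilon=\delta_n/16$ and the $\varepsilon_i$ are independent fair signs. Then (5) applies and $V=\epsilon$.

Changing one sign gives data laws with KL divergence at most $3n\epsilon^2/k\le3/8$. Their total variation distance is therefore below $1/2$. So $s_i=(\hat b(z_i)-\hat b(z_i'))/2\in[-1,1]$ satisfies $\mathbb E\,\varepsilon_is_i\le1/2$, and
$$\mathbb E\int\hat b\,d(\mathbb P-\mathbb Q)=\frac\epsilon k\sum_i\mathbb E\,\varepsilon_is_i\le\frac\epsilon2 .$$
This is the first claim. For the second, take $\hat b=\operatorname{sign}(\hat g-1)$, whose gap is at most $2\int|\hat g-g_0|\,d\mathbb Q$. ∎

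**Densities.** The paper [15] assumes positive Lebesgue densities. If $K$ is continuous on $[0,1]^d$, the lower bounds of Theorem 2 persist under this restriction. Spread each atom of $\mathbb Q$ over a small neighborhood, mix in a small multiple of Lebesgue measure, and divide each ratio by its integral. Balls of $\mathcal H$ are equicontinuous. So for fixed $n$, and uniformly over the ratios used above, $D_f$ changes arbitrarily little and the new data are arbitrarily close in total variation to a fixed randomization of the old data. The slack in (5) keeps the new pairs in $\mathcal P_M^\circ$.

## 6 Examples

We first compute the rates in the introduction. The finite-dimensional case follows from Lemma 1(iii). For the others, we use the fact that $r$ points with kernel matrix at least $r\lambda I$ give $N(\lambda)\ge r/2$.

**Sobolev kernels.** Let $\mathcal H=W^{s,2}([0,1]^d)$ with integer $s>d/2$, and scale the norm so that $K(x,x)\le1$. Its unit ball has sup-norm entropy $O(\delta^{-d/s})$ [2]. Lemma 1(iv) then gives $N(\lambda)=O(\lambda^{-d/(2s)})$.

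Conversely, disjoint bumps interpolate any vector $y$ on a regular grid of $j^d$ points with squared norm at most $Cj^{2s-d}|y|^2$. The kernel matrix of the grid is therefore at least $cj^{d-2s}I$. So $N(\lambda)\asymp\lambda^{-d/(2s)}$, and
$$h_n\asymp(n\log n)^{-s/(2s+d)}.$$

**Gaussian kernel plus constants.** Let $K(x,y)=(1+e^{-\|x-y\|^2/\sigma})/2$ on $[0,1]^d$, with $\sigma$ and $d$ fixed. Truncate the series of $e^{2\langle x,y\rangle/\sigma}$ below degree $j$. This writes $K$ as a kernel of rank at most $1+j^d$ plus a positive semidefinite kernel with diagonal at most $(2d/\sigma)^j/j!$. Hence
$$N(\lambda)\le1+j^d+\frac{(2d/\sigma)^j}{j!\,\lambda}.$$

For the converse, consider the grid $\{0,1/j,\dots,(j-1)/j\}$. Up to well-conditioned diagonal factors, its Gaussian kernel matrix is the Vandermonde matrix $(q^{il})_{0\le i,l<j}$ with $q=e^{2/(\sigma j^2)}$. The nodes $q^i$ are bounded and are separated by at least $2/(\sigma j^2)$. Lagrange's formula bounds the norm of the inverse by $e^{Cj\log j}$. Taking tensor products gives $N(e^{-Cj\log j})\ge j^d/2$. Therefore, as $\lambda\to0$,
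$$N(\lambda)\asymp\Big(\frac{\log(1/\lambda)}{\log\log(1/\lambda)}\Big)^d,\qquad h_n\asymp\frac{(\log n)^{d/2}}{\sqrt n\,(\log\log n)^{(d+1)/2}} .$$

On all of $\mathbb R^d$, any number of widely separated points have kernel matrix at least $I/4$. So $N(\lambda)\asymp1/\lambda$ and $h_n\asymp(n\log n)^{-1/4}$. Since always $N(\lambda)\le1/\lambda$, no bounded kernel has a slower rate.

**Entropy alone gives no gain.** Fix $0<\gamma<2$. Let $\mathbb Q$ be uniform on $[0,1]$, let $r_j$ be the Rademacher functions, and put
$$\alpha_j=\tfrac12\big(\log(e+j)\big)^{-1/\gamma},\qquad\mathcal G=\{1\}\cup\{1+\alpha_jr_j:\ j\ge1\}.$$
All members lie between $1/2$ and $3/2$. One bracket of width $\delta$ covers those with $\alpha_j\le\delta/2$, so the bracketing entropy is at most $\delta^{-\gamma}$. With complexity measure $I\equiv1$, the class satisfies all the assumptions of [15, Theorem 2].

Let $J=\lceil\exp(n^{\gamma/(2+\gamma)})\rceil$, so that $n\alpha_J^2\le\frac14\log J$. Compare $g_0=1$ with $g_0=1+\alpha_jr_j$, where $j$ is uniform on $(J,2J]$. By orthogonality, the $\chi^2$ divergence between the data laws is
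$$J^{-2}\sum_{J<j\le2J}\big((1+\alpha_j^2)^n-1\big)\le J^{-3/4}\to0 .$$
Yet $V=0$ in the first case and $V\ge\alpha_{2J}\asymp n^{-1/(2+\gamma)}$ in the second. No estimator of $V$ over this class improves on the rate $n^{-1/(2+\gamma)}$.

**The constants are needed in Theorem 2(c).** Take the plain Gaussian kernel on $[0,1]$. Its RKHS does not contain $1$, and each of its balls extends to a locally bounded family of entire functions [19].

The number of zeros of $g-1$ in $[0,1]$ is bounded over $\|g\|_{\mathcal H}\le M$. Otherwise, a sequence with more and more zeros would have a subsequence converging weakly in $\mathcal H$ and locally uniformly in $\mathbb C$. Hurwitz's theorem would force the limit to be $1$, which is impossible.

Thus $\{g_0>1\}$ is a union of at most $r=r(M,\sigma)$ intervals, and $V=2\sup_E(\mathbb P-\mathbb Q)(E)$ over such unions $E$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical version has error $O(rn^{-1/2})$ in probability. So $V$ is estimable at the parametric rate over every ball of this RKHS. Adding the constant function to the space makes that rate impossible on every ball satisfying (A).
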